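# ESTIMATING THE DISTANCE BETWEEN LARGE COVARIANCE MATRICES UNDER MOMENT CONDITIONS ONLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix theory corrects the bias of plug-in distances between $p\times p$ covariance matrices when the data are linear images of vectors with independent entries. We show that if this hypothesis is replaced by moment bounds, no function of the two sample covariance matrices is a uniformly consistent estimator of the Fisher distance.

We then construct estimators that do work, from a concave program with one weight per observation. We assume that the whitened one-dimensional marginals have bounded moments of every order. The sample sizes are of order $p$ and must exceed, by a fixed factor, a fourth-moment effective dimension. The Fisher distance is then estimated within $p^{-1/2+\varepsilon}$ for all pairs of covariance matrices, and in the worst case the sample size threshold cannot be lowered. If the spectrum of $C_1^{-1}C_2$ stays in a known compact subset of $(0,\infty)$, the error for a general analytic metric equals the classical fixed-dimension linear term up to $p^{-1+\varepsilon}$. This gives confidence intervals and asymptotic efficiency whenever the standard deviation of that term is polynomially larger than $1/p$.

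***Index Terms***— Covariance distance, Fisher information metric, random matrix theory, leverage scores, efficiency.

## 1. INTRODUCTION

Classifiers for EEG, radar and financial data often compare two populations through a quantity $\frac1p\sum_k f(\lambda_k(C_1^{-1}C_2))$, where $C_1,C_2$ are their covariance matrices. The squared Fisher distance, the Bhattacharyya distance and the Kullback–Leibler divergence have this form. Substituting the sample covariances $\hat C_1,\hat C_2$ fails when the sample sizes $n_1,n_2$ are comparable to $p$. Tiomoko, Couillet, Moisan and Zozor [1, 2] found a consistent replacement, computed from the eigenvalues of $\hat C_1^{-1}\hat C_2$, for data whose whitened entries are independent. Among the questions left in [1] are confidence intervals and the behavior of the method on realistic non-Gaussian data.

Related estimators also rest on Gaussian data or independent entries. This holds for the central limit theorems of Pereira, Mestre and Gregoratti [3], the spectrum estimator of Kong and Valiant [4], and the recent Fréchet distance estimator of [5]. In the underlying random matrix results, independence can be weakened to concentration of quadratic forms [6, 7]. Some such concentration is necessary for the Marchenko–Pastur law [8], and it already fails for Gaussian vectors with a random amplitude [9]. General debiasing methods for smooth functionals [10, 11] allow wider classes of laws, but their efficient limit theorems require $p/n\to0$.

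In this article we keep $p$ proportional to $n_1,n_2$ and assume only moment bounds. The condition $n_a>p$ of [1] becomes $n_a>\rho_a$, where $\rho_a$ is an effective dimension equal to $p+O(1)$ for independent entries. We prove three results.

- For analytic $f$ and a bounded spectrum, the error of our estimator is an average of independent terms plus a remainder of order $p^{-1+\varepsilon}$. When the average dominates, its variance can be estimated (Theorem 1).
- The Fisher distance is estimated within $p^{-1/2+\varepsilon}$ with no condition on $C_1,C_2$ (Theorem 2).
- No estimator based on $(\hat C_1,\hat C_2)$ alone is uniformly consistent, the threshold of Theorem 2 is sharp in the worst case, and the variance in Theorem 1 is optimal when the average dominates (Theorem 3).

To our knowledge, no earlier estimator of these distances is efficient in proportional dimension without a structural model for the data.

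The method reduces each metric to the log-determinants of $(1-s)C_1+sC_2$. For whitened and normalized observations $z_i$, the inverse of $\sum_i z_iz_i^{\mathsf T}/(1-|z_i|^2)$ turns out to be nearly unbiased, even when some weights are negative. These weights are unknown. We show that they nearly solve a concave program that involves only the data.

Several ideas come from earlier work. Niu, Liao, Ling and Mahoney [12] introduced these weights for sampling the rows of a known matrix, with known leverage scores and sample size at least of order $p\log p$. Our resolvent argument is a discrete relative of the method of stochastic characteristics [13]. The certificate that bounds our program is an ellipsoid fit in the sense of [14].

Section 2 sets up the model. Section 3 states and proves the general result, Section 4 treats the Fisher distance, and Section 5 proves the lower bounds.

## 2. MODEL AND ASSUMPTIONS

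For $a\in\{1,2\}$, let $X_a=[x^{(a)}_1,\dots,x^{(a)}_{n_a}]$ have i.i.d. columns with law $P_a$ on $\mathbb R^p$. The two samples are independent. The matrix $C_a=\mathbb E_{P_a}xx^{\mathsf T}$ is positive definite. It is the covariance when $P_a$ is centered, and centering plays no other role. Put $\hat C_a=X_aX_a^{\mathsf T}/n_a$ and $\tilde x=C_a^{-1/2}x$. The *effective dimension* of $P_a$ is
$$\rho_a=\max\big\{\mathbb E(\tilde x^{\mathsf T}A\tilde x)^2:\ A=A^{\mathsf T},\ \|A\|_F=1\big\}.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. Symmetric matrices are compared in the Loewner order.

**Assumption 1 (Moments).** *There are constants $M_q$ such that $\|u^{\mathsf T}\tilde x\|_q\le M_q|u|$ for all $u$ and all $q\ge2$, under both laws.*

**Assumption 2 (Growth rates).** *There are constants $\gamma<1$ and $M_0$ such that $\rho_a\le\gamma n_a$ and $n_a\le M_0p$.*

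**Assumption 3 (Spectrum; not used in Theorem 2).** *The eigenvalues $\lambda_1,\dots,\lambda_p$ of $C_1^{-1}C_2$ lie in $[1/\Lambda,\Lambda]$ for a known constant $\Lambda$.*

Taking $A=I/\sqrt p$ gives $\rho_a\ge p$, and Minkowski's inequality gives $\rho_a\le M_4^4p$. For independent centered entries, $\rho_a=p+O(1)$. For $\tilde x=\sqrt\tau g$, with $g$ standard Gaussian and $\tau$ independent of $g$, $\rho_a=(p+2)\mathbb E\tau^2$.

The target is
$$D_f=\frac1p\sum_{k=1}^pf(\lambda_k),$$
where $f$ is analytic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$.

Our basic tool is a corrected log-determinant. Let $Z\in\mathbb R^{p\times n}$ have rank $p$, and let the rows of $Y$ be an orthonormal basis of $\ker Z$. Define
$$F(h)=\sum_{i=1}^nh_i+\log\det\big(I-Y\operatorname{diag}(h)Y^{\mathsf T}\big),\qquad \hat L(Z)=\log\det ZZ^{\mathsf T}+\max_{|h|^2\le p}F(h).\tag{1}$$
Here $F=-\infty$ unless the matrix is positive definite, so $F$ is concave. Let $\hat h(Z)$ be the maximizer of least norm. All estimators are set to zero when a required rank condition fails. With $\Pi=Y^{\mathsf T}Y$ we have $F(0)=0$ and $F(h)\le\sum_ih_i(1-\Pi_{ii})\le|h|\sqrt p$. Hence
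$$0\le \hat L(Z)-\log\det ZZ^{\mathsf T}\le p.\tag{2}$$

For $s\in[0,1]$, put $C(s)=(1-s)C_1+sC_2$, define $\hat C(s)$ likewise, and let
$$Z(s)=\Big[\sqrt{\tfrac{1-s}{n_1}}X_1,\ \sqrt{\tfrac{s}{n_2}}X_2\Big],\qquad \ell(s)=\tfrac1p\log\det C(s),\qquad\hat\ell(s)=\tfrac1p\hat L(Z(s)).$$

An event holds *with overwhelming probability* (w.o.p.) if, for every $\nu$, it fails with probability at most $p^{-\nu}$ for large $p$. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $|\xi|\le p^\varepsilon b$ w.o.p. for every $\varepsilon>0$. These statements are uniform in all indices and over all laws with given constants in the assumptions. Generic constants $\kappa,\kappa_q$ depend only on those constants, on $f$ and on their subscript.

## 3. MAIN RESULT

For $u$ analytic near $[0,1]$, let
$$\mathcal I[u]=-\frac1{2\pi i}\oint f(1-1/s)\,u'(s)\,ds,$$
on a positively oriented contour closely surrounding $[0,1]$. Let $J=\lceil4\Lambda^2\log p\rceil$ and $s_j=\frac12(1-\cos\frac{j\pi}J)$ for $0\le j\le J$. Let $w_j$ be the value of $\mathcal I$ on the $j$-th Lagrange polynomial of these nodes. The estimator is
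$$\hat D_f=f(1)+\sum_jw_j\hat\ell(s_j).$$
For an observation $i$ of sample $a$, put $\hat\psi_i=\frac{n_a}p\sum_jw_j\hat h_i(Z(s_j))$. Let $\hat\sigma^2=\hat v_1/n_1+\hat v_2/n_2$, where $\hat v_a$ is the empirical variance of the $\hat\psi_i$ in sample $a$.

The derivatives of $D_f$ with respect to $C_1$ and $C_2$ in the direction $xx^{\mathsf T}$ are
$$\psi_1(x)=-\tfrac1p\,x^{\mathsf T}C_1^{-1}C_2\,f'(C_1^{-1}C_2)\,C_1^{-1}x,\qquad\psi_2(x)=\tfrac1p\,x^{\mathsf T}f'(C_1^{-1}C_2)\,C_1^{-1}x.$$
Define
$$\mathcal L_f=\sum_{a=1}^2\frac1{n_a}\sum_{i=1}^{n_a}\big(\psi_a(x_i^{(a)})-\mathbb E\psi_a\big),\qquad\sigma^2=\operatorname{Var}\mathcal L_f.$$

**Theorem 1.** *Under Assumptions 1–3,*
$$\hat D_f=D_f+\mathcal L_f+O_\prec(1/p).$$
*In particular $\hat D_f-D_f\prec\sigma+1/p$, and $\sigma\le\kappa p^{-1/2}$. If $\sigma\ge p^{-1+\delta}$ for some fixed $\delta>0$, then*
$$(\hat D_f-D_f)/\hat\sigma\ \Rightarrow\ \mathcal N(0,1).$$

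The term $\mathcal L_f$ is the first-order error of the plug-in estimator when $p$ is fixed. So the whole effect of the dimension is reduced to $p^{-1+\varepsilon}$. For independent centered entries, $\sigma=O(1/p)$, and the fast rate discussed in [1] is retained up to $p^\varepsilon$. For mixtures and random amplitudes, $\sigma$ can be of order $p^{-1/2}$. The same estimator covers both cases.

The heart of the proof is the following statement.

**Proposition 1.** *Under Assumptions 1 and 2, for each $s\in[0,1]$, with bounds uniform in $s$, $C_1$ and $C_2$,*
$$\hat L(Z(s))=\log\det C(s)+\operatorname{tr}C(s)^{-1}\hat C(s)-p+O_\prec(1).$$
*Moreover $|\hat h(Z(s))-h^\circ|\prec1$, where $h^\circ$ is the diagonal of $Z(s)^{\mathsf T}C(s)^{-1}Z(s)$.*

We use two standard moment bounds. A martingale with $m$ increments of $L^q$ norm at most $b$ has $L^q$ norm at most $\kappa_qb\sqrt m$. By Hoeffding's representation as an average of independent sums, the sum of a kernel of $L^q$ norm $b$ over the distinct pairs of $m$ i.i.d. variables is within $\kappa_qbm^{3/2}$ of its mean in $L^q$.

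### 3.1. Reduction to one sample

For invertible $A$, we have $\hat L(AZ)=\hat L(Z)+\log\det AA^{\mathsf T}$ and $\hat h(AZ)=\hat h(Z)$. We may therefore assume $C(s)=I$.

Put $n=n_1+n_2$, $B_1=\sqrt{1-s}\,C_1^{1/2}$ and $B_2=\sqrt s\,C_2^{1/2}$. Draw a label $a$ with probability $n_a/n$, then $x\sim P_a$, and set $z=B_a\tilde x/\sqrt{n_a}$. Since $[B_1,B_2]$ has orthonormal rows, $\sum_a\|B_aAB_a\|_F^2\le\|A\|_F^2$. Thus, for all vectors $u$ and symmetric $A$,
$$n\,\mathbb Ezz^{\mathsf T}=I,\qquad\|u^{\mathsf T}z\|_q\le\frac{\kappa_q|u|}{\sqrt n},\qquad n\,\mathbb E(z^{\mathsf T}Az)^2\le\gamma\|A\|_F^2,\qquad p\le n\le\kappa p.\tag{3}$$
All moments of $|z|$ are then bounded.

Among $n$ independent copies of $z$, the label counts are exactly $(n_1,n_2)$ with probability at least $1/(n+1)$, since this is the mode. Conditioning on that event preserves overwhelming probability and gives $Z(s)$ up to column order. So it suffices to treat $Z=[z_1,\dots,z_n]$ with i.i.d. columns satisfying (3).

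We first build a norm adapted to the law. The map $\Phi(A)=n\mathbb E[(z^{\mathsf T}Az)zz^{\mathsf T}]$ preserves the Loewner order. For the Frobenius inner product, it is self-adjoint and nonnegative with norm at most $\gamma$. Cauchy–Schwarz gives $\|\Phi(A)\|\le\kappa\|A\|_F/\sqrt n$, so $\|\Phi^{k+1}(I)\|\le\kappa\gamma^k$. Put
$$\beta=\tfrac{1+\gamma}2,\qquad\Theta=\sum_{k\ge0}\beta^{-k}\Phi^k(I),\qquad|u|_\Theta^2=u^{\mathsf T}\Theta u.$$
Then $I\le\Theta\le\kappa I$ and $\Phi(\Theta)=\beta(\Theta-I)$. In particular,
$$n\,\mathbb E\big[|z|_\Theta^2(u^{\mathsf T}z)^2\big]\le\beta|u|_\Theta^2.\tag{4}$$

### 3.2. The reweighted resolvent

Let $Z_k=[z_1,\dots,z_k]$, $V_k=\operatorname{diag}(1-|z_i|^2)_{i\le k}$ and
$$H_k(t)=\begin{pmatrix}V_k&Z_k^{\mathsf T}\\ Z_k&-tI\end{pmatrix}.$$
Let $-Q_k(t)$ be the lower right $p\times p$ block of $H_k(t)^{-1}$. When $V_k$ is invertible,
$$Q_k(t)=\Big(tI+\sum_{i\le k}\frac{z_iz_i^{\mathsf T}}{1-|z_i|^2}\Big)^{-1}.$$
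This matrix need not be positive.

**Lemma 1.** *Assume (3), and let $n-n^{1/4}\le k\le n$. Then w.o.p. $H_k(0)$ has $k$ positive and $p$ negative eigenvalues. For deterministic unit vectors $u$,*
$$\|Q_k(0)\|\prec1,\qquad u^{\mathsf T}(Q_k(0)-I)u\prec n^{-1/2},\qquad\log|\det H_n(0)|+p\prec1.$$

*Proof.* We follow $Q_k(1-k/n)$ from $k=0$ to $k=n$, through an auxiliary process that skips atypical steps.

Fix $\varepsilon\in(0,1/20)$ and $\nu\ge10$. Put $N=n^\varepsilon$ and $\eta=N^5/\sqrt n$, so that $\eta N^4\to0$. Let
$$a(t)=\big(\tfrac{1+\beta}2-\beta t\big)^{-1},\qquad a_k=a(k/n).$$
Then $a'=\beta a^2$, $a_0>1$ and $a_n\le\kappa$. Boundedness up to $t=1$ is where the threshold $\gamma<1$ enters. For a symmetric $U$, let $T_k(U)$ be the set of $z$ such that
$$|z|\le N,\qquad|Uz|_\Theta^2\le a_k|z|_\Theta^2,\qquad|z^{\mathsf T}(U-I)z|\le\eta a_k^2|z|_\Theta^2.$$
Call $U$ *$k$-good* if $\|U\|\le N$ and $\mathbb P(z\notin T_k(U))\le n^{-\nu}$.

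Define $U_0=I$ and $U_{k+1}=U_k+\Delta_k$. If $U=U_k$ is $k$-good and $z=z_{k+1}$ lies in $T_k(U)$, set
$$\tilde U=U(I-U/n)^{-1},\qquad d=1+z^{\mathsf T}(\tilde U-I)z,\qquad\Delta_k=\tilde U-U-\frac{\tilde Uzz^{\mathsf T}\tilde U}{d}.$$
Otherwise the step is *skipped* and $\Delta_k=0$. Write $\mathbb E_k$ for expectation given $z_1,\dots,z_k$.

*Step 1: one increment.* On a step that is not skipped, $\tilde U-U=\tilde U^2/n+O(N^3/n^2)$ in operator norm. For large $n$, also
$$|d^{-1}-1|\le2\eta a_k^2|z|_\Theta^2\le\kappa\eta N^2,\qquad d^{-2}|\tilde Uz|_\Theta^2\le(a_k+\kappa\eta N^2)|z|_\Theta^2.$$
Let $|u|_\Theta=1$ and let $U$ be $k$-good. Since $\mathbb E_k(z^{\mathsf T}\tilde Uu)^2=|\tilde Uu|^2/n$, the two leading terms of $\mathbb E_ku^{\mathsf T}\Delta_ku$ cancel. The complement of $T_k(U)$ contributes $O(N^2n^{-1-\nu/2})$, by Cauchy–Schwarz. Applying (4) to the term containing $d^{-1}-1$ gives
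$$|\mathbb E_ku^{\mathsf T}\Delta_ku|\le\frac{2\beta\eta a_k^2}n|U_ku|_\Theta^2+\frac{\kappa N^3}{n^2},\qquad\|\mathbb E_k\Delta_k\|\le\frac{\kappa\eta N^2}n.\tag{5}$$
On a step that is not skipped, $|\Delta_ku|_\Theta\le\kappa N^2/n+d^{-1}|\tilde Uz|_\Theta|z^{\mathsf T}\tilde Uu|$. Squaring and using (4) again,
$$\mathbb E_k|\Delta_ku|_\Theta^2\le\frac{\beta a_k}n|U_ku|_\Theta^2+\frac{\kappa\eta N^4}n.\tag{6}$$
Finally, let $u,v$ be vectors of norm at most one, determined by $z_1,\dots,z_k$. From (3) and $|\tilde Uz|\le\kappa|z|$,
$$\|v^{\mathsf T}\Delta_ku\|_q+\big\||\Delta_ku|^2\big\|_q\le\frac{\kappa_qN^2}n,\qquad\mathbb E\operatorname{tr}\Delta_k^{2r}\le\kappa_r.\tag{7}$$
The bounds (5)–(7) are trivial when $U_k$ is not $k$-good, so they always hold.

*Step 2: operator norm.* Put $[X]_q=(\mathbb E\operatorname{tr}|X|^q)^{1/q}$. For symmetric matrix martingale differences $X_j$ and integers $r\ge1$, the noncommutative Burkholder inequality [15] states that
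$$\Big[\sum_jX_j\Big]_{2r}^2\le\kappa_r\Big[\sum_j\mathbb E_jX_j^2\Big]_r+\kappa_r\Big(\sum_j[X_j]_{2r}^{2r}\Big)^{1/r},$$
with $\kappa_r$ independent of the dimension. Apply it to $X_j=\Delta_j-\mathbb E_j\Delta_j$. By (6), $\mathbb E_jX_j^2\le\frac\kappa n(U_j^2+I)$. By (5), the accumulated drift has operator norm $o(1)$. With (7), this gives
$$[U_k]_{2r}^2\le\kappa_rn^{1/r}+\frac{\kappa_r}n\sum_{j<k}[U_j]_{2r}^2.$$
Gronwall's lemma yields $\mathbb E\operatorname{tr}U_k^{2r}\le\kappa_rn$. As $r$ is arbitrary, $\max_k\|U_k\|\le N$ w.o.p.

*Step 3: a fixed direction.* Fix $u$ with $|u|_\Theta=1$, and let $y_k=|U_ku|_\Theta^2$. Then
$$y_{k+1}-y_k=2(\Theta U_ku)^{\mathsf T}\Delta_ku+|\Delta_ku|_\Theta^2.$$
By (7), the increments of $y_k$ and of $u^{\mathsf T}U_ku$ have $L^q$ norm at most $\kappa_qN^3/n$. So w.o.p. both martingale parts are bounded by $N^4/\sqrt n=o(\eta)$ for all $k$. On this event, (5) and (6) give
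$$y_k\le1+o(1)+\frac\beta n\sum_{j<k}a_jy_j.$$
Since $\frac\beta n\sum_{j<k}a_j^2\le a_k-a_0$ and $a_0>1$, induction gives $y_k\le a_k$. Then (5) gives
$$|u^{\mathsf T}(U_k-I)u|\le o(\eta)+\frac{2\beta\eta}n\sum_{j<k}a_j^3\le o(\eta)+\eta(a_k^2-a_0^2)\le\eta a_k^2.$$

*Step 4: no step is skipped.* Step 3 is uniform in $u$. By homogeneity and Fubini's theorem, an independent copy $z$ lies in $T_k(U_k)$ w.o.p. By Markov's inequality and Step 2, w.o.p. every $U_k$ is $k$-good. Hence no step is skipped, except with probability at most $2n^{1-\nu}$.

*Step 5: identification.* We use two block matrix identities.

- Lowering $t$ by $\tau$, where $\tau\|Q\|<1$, multiplies $\det H$ by $\det(I-\tau Q)$ and replaces $Q$ by $Q(I-\tau Q)^{-1}$. The inertia is unchanged, since $H$ stays invertible along the way.
- Appending an observation $z$ has Schur complement $d=1-|z|^2+z^{\mathsf T}Qz$. If $d>0$, this multiplies $\det H$ by $d$, adds a positive eigenvalue, and replaces $Q$ by $Q-Qzz^{\mathsf T}Q/d$.

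Start from $H_0(1)=-I$. If no step is skipped, induction shows that $H_k(1-k/n)$ has inertia $(k,p)$ and that $Q_k(1-k/n)=U_k$. For $k\ge n-n^{1/4}$, lowering $t$ to zero preserves the inertia and changes $Q$ by $O(N^2n^{-3/4})$.

On the same event,
$$\log|\det H_n(0)|=\sum_{k<n}\big(\log\det(I-U_k/n)+\log d_k\big)=\sum_{k<n}\Big(d_k-1-\frac{\operatorname{tr}\tilde U_k}n\Big)+O(N^{14}).$$
Set $d_k=1$ on skipped steps, so that $|d_k-1|\le\kappa\eta N^2$ always. When $U_k$ is $k$-good,
$$\mathbb E_k(d_k-1)=(\operatorname{tr}\tilde U_k-p)/n+O(Nn^{-\nu/2}).$$
Azuma's inequality bounds the martingale part of $\sum_k(d_k-1)$ by $N^8$ w.o.p. Therefore $\log|\det H_n(0)|=-p+O(N^{14})$. Since $\varepsilon$ and $\nu$ are arbitrary, all claims follow. □

A change of law gives a bound for the unweighted matrix.

**Lemma 2.** *Under the hypotheses of Lemma 1, $\|(Z_kZ_k^{\mathsf T})^{-1}\|\prec1$.*

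*Proof.* For $I\le B\le\Theta$, put $\varphi=1+z^{\mathsf T}Bz$ and $\mathcal T(B)=(n\mathbb E[zz^{\mathsf T}/\varphi])^{-1}$. The matrix Cauchy–Schwarz inequality gives $n\mathbb E[zz^{\mathsf T}/\varphi]\ge(n\mathbb E[\varphi zz^{\mathsf T}])^{-1}$. Hence
$$I\le\mathcal T(B)\le I+\Phi(B)\le\Theta.$$
By Brouwer's theorem, $\mathcal T$ has a fixed point $B$. The vector $\bar z=B^{1/2}z/\sqrt\varphi$ then satisfies $n\mathbb E\bar z\bar z^{\mathsf T}=I$ and $1-|\bar z|^2=1/\varphi$.

For a unit vector $v$, apply Jensen's inequality under the probability measure $n(v^{\mathsf T}z)^2d\mathbb P$. It gives $n\mathbb E[(v^{\mathsf T}z)^2/\varphi^2]\ge\|\Theta\|^{-2}$. Consequently
$$n\mathbb E\big[|\bar z|^2\bar z\bar z^{\mathsf T}\big]\le(1-\|\Theta\|^{-2})I.$$
Since $(\bar z^{\mathsf T}A\bar z)^2\le|\bar z|^2\,\bar z^{\mathsf T}A^2\bar z$, the law of $\bar z$ satisfies (3) with $1-\|\Theta\|^{-2}$ in place of $\gamma$. Its matrix $Q_k(0)$ is $(B^{1/2}Z_kZ_k^{\mathsf T}B^{1/2})^{-1}$, and Lemma 1 applies. □

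### 3.3. Gradient and curvature at the ideal weights

Write $V=V_n$ and $H=H_n(0)$. Split $\mathbb R^n$ into $\ker Z$ and its orthogonal complement. The principal block of $H$ on $(\ker Z)^\perp\oplus\mathbb R^p$ has inertia $(p,p)$ and determinant $\pm\det ZZ^{\mathsf T}$. Its Schur complement is $YVY^{\mathsf T}$. By Lemma 1, w.o.p. $YVY^{\mathsf T}$ is positive definite and
$$|\det H|=\det(ZZ^{\mathsf T})\det(YVY^{\mathsf T}).\tag{8}$$
The upper left $n\times n$ block of $H^{-1}$ is
$$R=Y^{\mathsf T}(YVY^{\mathsf T})^{-1}Y.$$
At $h^\circ=(|z_i|^2)_i$, the gradient of $F$ is $(1-R_{ii})_i$ and its Hessian is $-R\circ R$, where $\circ$ is the entrywise product.

**Lemma 3.** *Under (3):*

*(i) $\max_{i,j}|(R-I)_{ij}|\prec n^{-1/2}$;*

*(ii) $\|R\|\prec n^{7/16}$;*

*(iii) $\|(R\circ R)^{-1}\|\prec1$.*

*Proof.* Let $m=\lfloor n^{1/4}\rfloor$. We pass from $m\times m$ blocks to the whole matrix by averaging. Let $A$ be a random symmetric $n\times n$ matrix with zero diagonal and entries bounded by one w.o.p. For $b\ge1/n$,
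$$A_{SS}\ge-O_\prec(b)I\ \text{ for each }|S|=m\quad\Longrightarrow\quad A\ge-O_\prec(nb/m)I.\tag{9}$$
Indeed, $u^{\mathsf T}Au$ is $\frac{n(n-1)}{m(m-1)}$ times the average of $u_S^{\mathsf T}A_{SS}u_S$ over $S$, and $|u_S|^2$ has average $\frac mn|u|^2$. By Markov's inequality, w.o.p. at most a fraction $n^{-5}$ of the sets violate $A_{SS}\ge-n^\varepsilon bI$. Those sets still satisfy $A_{SS}\ge-mI$, so their contribution is negligible.

For $|S|\le m$, let $Q$ be the matrix $Q(0)$ built from the observations outside $S$, and let $G=(\sum_{j\notin S}z_jz_j^{\mathsf T})^{-1}$. Both are independent of $Z_S=[z_i]_{i\in S}$, and both have norm $O_\prec(1)$. Schur complementation gives
$$R_{SS}=(I+E)^{-1},\qquad\Pi_{SS}=(I+Z_S^{\mathsf T}GZ_S)^{-1},\tag{10}$$
where $E_{ii}=z_i^{\mathsf T}(Q-I)z_i$ and $E_{ij}=z_i^{\mathsf T}Qz_j$ for $i\ne j$. Take $|S|=m$.

(i) All entries of $E$ are $O_\prec(n^{-1/2})$. On the diagonal, condition on $z_i$ and use Lemma 1. Off the diagonal, condition on $Q,z_j$ and use (3). So $R_{SS}=I-E+O_\prec(m^2/n)$ in operator norm, and $m^2/n\le n^{-1/2}$.

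(ii) Let $i\ne j$. Given $Q,z_i,z_j$, the products $E_{il}E_{lj}$ with $l\notin\{i,j\}$ are i.i.d. Their mean is $z_i^{\mathsf T}Q^2z_j/n\prec n^{-3/2}$, and their $L^q$ norm is at most $\kappa_q|Qz_i||Qz_j|/n$. Thus $(E^2)_{ij}\prec\sqrt m/n$. Also $(E^2)_{ii}\prec m/n$, so $\|E\|\prec m^{3/4}n^{-1/2}$. Apply (9) to both signs of the off-diagonal part of $R$. This gives $\|R\|\prec n^{1/2}m^{-1/4}$.

(iii) Since $V\le I$, we have $R\ge\Pi$. The Schur product theorem then gives $R\circ R\ge\Pi\circ\Pi$. Formula (10) with $S=\{i\}$ gives $1/\Pi_{ii}\prec1$. It therefore suffices to bound the off-diagonal part of $\Pi\circ\Pi$ from below by $-O_\prec(m^{-1/6})I$.

Expand (10) around its diagonal. For distinct $i,j\in S$,
$$\Pi_{ij}=-\frac{z_i^{\mathsf T}Gz_j}{(1+z_i^{\mathsf T}Gz_i)(1+z_j^{\mathsf T}Gz_j)}+O_\prec(m/n).$$
Hence $\Pi_{ij}^2=\frac{\|G\|^2}n\,k(z_i,z_j)+O_\prec(mn^{-3/2})$, where
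$$k(z,z')=\langle\phi(z),\phi(z')\rangle,\qquad\phi(z)=\frac{\sqrt n\,(G^{1/2}z)^{\otimes2}}{\|G\|(1+z^{\mathsf T}Gz)^2}.$$
Condition on $G$. For independent $z,z'$, (3) gives $\|k(z,z')\|_q\le\kappa_q$. Let $K$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $k(z_i,z_j)$. Put $\Sigma=\mathbb E\,\phi(z)\phi(z)^{\mathsf T}$.

Consider $(K^3)_{ij}=\sum_{l,l'}K_{il}K_{ll'}K_{l'j}$, with $i=j$ allowed. The terms with $l$ or $l'$ in $\{i,j\}$ total $O_\prec(m)$. Given $z_i,z_j$, the other terms form a sum over $m^2-O(m)$ distinct pairs of i.i.d. variables. Each has conditional mean $\langle\Sigma\phi(z_i),\Sigma\phi(z_j)\rangle$. By the Hölder and Jensen inequalities, the terms and this mean have bounded moments. Therefore
$$(K^3)_{ij}=m^2\langle\Sigma\phi(z_i),\Sigma\phi(z_j)\rangle+O_\prec(m^{3/2}).$$
The main term is a Gram matrix. So $K^3\ge-O_\prec(m^{5/2})I$, that is, $K\ge-O_\prec(m^{5/6})I$.

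It follows that the off-diagonal part of $(\Pi\circ\Pi)_{SS}$ is at least $-O_\prec(m^{5/6}/n+m^2n^{-3/2})I$. Since $m^2n^{-3/2}\le1/n$, (9) completes the proof. □

### 3.4. Proof of Proposition 1

By (3), $|h^\circ|^2=\sum_i|z_i|^4\le\gamma p+O_\prec(\sqrt n)$. So $h^\circ$ is feasible in (1) w.o.p. By (8) and Lemma 1,
$$\log\det ZZ^{\mathsf T}+F(h^\circ)=\operatorname{tr}ZZ^{\mathsf T}-p+O_\prec(1).\tag{11}$$

We now show that no $h$ does much better. Let $r_i$ be the columns of $(YVY^{\mathsf T})^{-1/2}Y$, so that $r_i^{\mathsf T}r_j=R_{ij}$. Put
$$g_i=1-R_{ii},\qquad\alpha=(R\circ R)^{-1}g,\qquad\Gamma=\sum_i\alpha_ir_ir_i^{\mathsf T}.$$
By construction, $r_i^{\mathsf T}(I+\Gamma)r_i=1$ for every $i$. Lemma 3 gives $|g|\prec1$ and $|\alpha|\prec1$. The identity $R_{ii}^2\alpha_i=g_i-\sum_{j\ne i}R_{ij}^2\alpha_j$ then gives $\max_i|\alpha_i|\prec n^{-1/2}$. Hence
$$\|\Gamma\|\le\|R\|\max_i|\alpha_i|\prec n^{-1/16},\qquad\|\Gamma\|_F^2=\alpha^{\mathsf T}g\prec1.$$

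Take any $h$ with $F(h)>-\infty$, and define
$$B=\sum_i(h_i-h_i^\circ)r_ir_i^{\mathsf T},\qquad W=(I+\Gamma)^{1/2}(I-B)(I+\Gamma)^{1/2}.$$
The matrix $W$ is positive definite. Let $\omega(W)=\operatorname{tr}(W-I)-\log\det W\ge0$. Then
$$F(h)-F(h^\circ)=\operatorname{tr}(I+\Gamma)B+\log\det(I-B)=\omega(I+\Gamma)-\omega(W).$$
Since $\omega(I+\Gamma)\le\|\Gamma\|_F^2\prec1$, this and (11) prove the first claim.

At $h=\hat h$ the left side is nonnegative, so $\omega(W)\prec1$. The inequality $x-1-\log x\ge\frac14\min\{(x-1)^2,|x-1|\}$ gives $\|W-I\|_F\prec1$, and hence $\|B\|_F\prec1$. Finally $\|B\|_F^2=(\hat h-h^\circ)^{\mathsf T}(R\circ R)(\hat h-h^\circ)$, so Lemma 3(iii) gives the second claim. □

### 3.5. Proof of Theorem 1

The function $f(1-1/s)$ is analytic outside $[0,1]$, including at infinity, where it equals $f(1)$. For $\lambda\ne1$, the derivative of $\log(1-s+s\lambda)$ in $s$ is $1/(s-s_\lambda)$, with $s_\lambda=1/(1-\lambda)$. Cauchy's formula in the exterior domain gives $f(\lambda)=f(1)+\mathcal I[\log(1-s+s\lambda)]$, which also holds for $\lambda=1$. Thus
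$$D_f=f(1)+\mathcal I[\ell].\tag{12}$$
Differentiating (12) in $C_a$ gives $\psi_a(x)=\mathcal I[q_a(\cdot,x)]$, where
$$q_1(s,x)=\tfrac{1-s}p\,x^{\mathsf T}C(s)^{-1}x,\qquad q_2(s,x)=\tfrac sp\,x^{\mathsf T}C(s)^{-1}x.$$

For $r>1$, let $\mathcal E_r$ be the closed region bounded by the ellipse $\{\frac12+\frac14(\zeta+\zeta^{-1}):|\zeta|=r\}$. Then $|\mathcal I[u]|\le\kappa_r\sup_{\mathcal E_r}|u|$. We use two classical facts about interpolation at the Chebyshev nodes $s_j$ [16].

- The interpolant of values bounded by one is bounded by $(1+\log(J+1))r^J$ on $\mathcal E_r$.
- If $u$ is analytic and bounded by one on $\mathcal E_{r_0}$, its interpolation error on $\mathcal E_r$, for $r<r_0$, is at most $\kappa_{r,r_0}(r/r_0)^J$.

Take $r$ arbitrarily close to one in the first fact. Take $r_0=e^{1/(2\Lambda^2)}$ and $r=\sqrt{r_0}$ in the second. We obtain
$$\sum_j|w_j|\prec1,\qquad\Big|\mathcal I[u]-\sum_jw_ju(s_j)\Big|\le\frac\kappa p\sup_{\mathcal E_{r_0}}|u|.\tag{13}$$
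Every point of $\mathcal E_{r_0}$ is within $1/(2\Lambda^2)$ of $[0,1]$, so $\operatorname{Re}(1-s+s\lambda_k)\ge1/(2\Lambda)$ there. Hence $|\ell-\ell(0)|\le\kappa$ and $|q_a|\le\kappa|\tilde x|^2/p$ on $\mathcal E_{r_0}$. In particular $\|\psi_a\|_q\le\kappa_q$, and so $\sigma\le\kappa p^{-1/2}$.

Proposition 1 can be written as
$$\hat\ell(s_j)=\ell(s_j)+\sum_a\frac1{n_a}\sum_i\big(q_a(s_j,x_i^{(a)})-\mathbb Eq_a(s_j,\cdot)\big)+O_\prec(1/p).$$
Multiply by $w_j$ and sum. Using (12), (13) and $\sum_jw_j=0$ gives the expansion. Rosenthal's inequality gives $\|\mathcal L_f\|_q\le\kappa_q(\sigma+p^{-1+1/q})$, and the error bound follows.

Now suppose $\sigma\ge p^{-1+\delta}$. The summands $\xi_i=(\psi_a(x_i^{(a)})-\mathbb E\psi_a)/(n_a\sigma)$ have total variance one and satisfy $\|\xi_i\|_q\le\kappa_qp^{-\delta}$. Lyapunov's condition holds for large $q$. So $\sum_i\xi_i\Rightarrow\mathcal N(0,1)$ and $\sum_i\xi_i^2\to1$ in probability.

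By Proposition 1 and (13), the vector $(\hat\psi_i-\psi_a(x_i^{(a)}))_i$ has Euclidean norm $O_\prec(1)$. Replacing the $\hat\psi_i$ by the true values therefore changes $\hat\sigma$ by $O_\prec(1/p)$. Empirical centering changes $\sum_i\xi_i^2$ by $O_{\mathbb P}(1/p)$. Hence $\hat\sigma/\sigma\to1$ in probability. □

## 4. APPLICATION: THE FISHER DISTANCE

The Fisher distance is defined by $D_{\rm F}^2=\frac1p\sum_k\log^2\lambda_k$. For this metric the contour can be replaced by a real integral, and Assumption 3 can be dropped.

Let $\Lambda_*=\max_k\max(\lambda_k,1/\lambda_k)$, and let $\hat\Lambda$ be the same quantity for $\hat C_1^{-1}\hat C_2$. With $\hat s=1/(p^4\hat\Lambda)$, define
$$\hat S=2\int_{\hat s}^{1-\hat s}\frac{\hat\ell(s)-(1-s)\hat\ell(0)-s\hat\ell(1)}{s(1-s)}\,ds,\qquad\hat D_{\rm F}=\max(\hat S,0)^{1/2}.$$

**Theorem 2.** *Under Assumptions 1 and 2, uniformly over all positive definite $C_1,C_2$,*
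$$\hat S=D_{\rm F}^2+\mathcal L_{\log^2}+O_\prec\Big(\frac{1+\log\Lambda_*}p\Big),\qquad\hat D_{\rm F}-D_{\rm F}\prec p^{-1/2}.$$

This estimator has no tuning parameter and uses none of the constants in the assumptions. Like $D_{\rm F}$, it is invariant under a common invertible linear map of the data. The second bound holds however large the distance or the condition numbers may be.

*Proof.* Let $j(\lambda,s)=\log(1-s+s\lambda)-s\log\lambda$, which is nonnegative by concavity. Its derivative in $\log\lambda$ is $s(1-s)(\lambda-1)/(1-s+s\lambda)$. Integrating gives
$$\log^2\lambda=2\int_0^1\frac{j(\lambda,s)}{s(1-s)}\,ds.\tag{14}$$
Also $j(\lambda,s)+j(\lambda,1-s)=\log\big(1+s(1-s)(\lambda+\lambda^{-1}-2)\big)$. So the integrand is at most $2\Lambda_*$ for $\lambda=\lambda_k$.

By invariance, take $C_1=I$ and $C_2=\operatorname{diag}(\lambda_k)$. Write
$$\hat\ell=\ell+u+e,\qquad u(s)=\tfrac1p\operatorname{tr}C(s)^{-1}\hat C(s)-1.$$
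Put $b_k=(\hat C_2)_{kk}/\lambda_k-(\hat C_1)_{kk}$, so that $b_k\prec p^{-1/2}$. Direct computation gives
$$\frac{u(s)-(1-s)u(0)-su(1)}{s(1-s)}=\frac1p\sum_k\frac{b_k(\lambda_k-1)}{1-s+s\lambda_k}.\tag{15}$$
This function is bounded by $\Lambda_*\max_k|b_k|$. Twice its integral over $[0,1]$ is $\frac2p\sum_kb_k\log\lambda_k=\mathcal L_{\log^2}$.

Let $\Omega$ be the event that $p^{-1}C_a\le\hat C_a\le p^2C_a$ for $a=1,2$. It holds w.o.p., by Lemma 2 applied to each sample and by a bound on the trace. On $\Omega$ we have $p^{-3}\le\hat\Lambda/\Lambda_*\le p^3$, so
$$s_*:=\frac1{p^7\Lambda_*}\le\hat s\le\frac1{p\Lambda_*}.$$
Truncating the integrals of (14) and (15) at $\hat s$ therefore costs $O_\prec(1/p)$.

It remains to control $e$. Let $\mu$ be the measure $ds/(s(1-s))$ on $[s_*,1-s_*]$. Its mass $|\mu|$ is at most $2\log(1/s_*)$. Proposition 1 gives $e(s)\prec1/p$ for each $s\in[0,1]$. On $\Omega$, (2) gives $\sup_s|e(s)|\le p^3$. Thus, for every $\varepsilon,\nu$ and large $p$,
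$$\mathbb E\Big[1_\Omega\int\big(|e|-p^{-1+\varepsilon}\big)_+\,d\mu\Big]\le p^{3-\nu}|\mu|.$$
Markov's inequality gives $\int|e|\,d\mu\prec|\mu|/p$. The terms in $e(0)$ and $e(1)$ obey the same bound. This proves the expansion.

Finally, $\log\Lambda_*\le\sqrt p\,D_{\rm F}$ and $\mathcal L_{\log^2}\prec D_{\rm F}/\sqrt p$. So $\hat S-D_{\rm F}^2\prec1/p+D_{\rm F}/\sqrt p$. If $D_{\rm F}\ge p^{-1/2}$, use $|\hat D_{\rm F}-D_{\rm F}|\le|\hat S-D_{\rm F}^2|/D_{\rm F}$. Otherwise use $|\hat D_{\rm F}-D_{\rm F}|\le|\hat S-D_{\rm F}^2|^{1/2}$. □

## 5. COMPARISON AND OPTIMALITY

We compare with the eigenvalue approach on a model where exact calculations are possible. For $b\in(0,1]$, the *$b$-thinned Gaussian law* with covariance $C$ is the law of $\xi C^{1/2}g/\sqrt b$. Here $g$ is standard Gaussian and $\xi$ is an independent Bernoulli$(b)$ variable. It describes an intermittent source, satisfies Assumption 1, and has effective dimension $(p+2)/b$.

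Take $f(t)=t$ and $C_1=C_2$, so that $D_f=1$. Let the first sample be $\frac12$-thinned and the second Gaussian, with $p/n_a\to\frac14$. The estimator of [2, Corollary 1] is $(1-p/n_1)\frac1p\operatorname{tr}\hat C_1^{-1}\hat C_2$. Only about $2p$ observations of the first sample are nonzero, so it converges to $\frac34\cdot2=\frac32$. Since $\rho_1/n_1\to\frac12$, Theorem 1 gives $\hat D_f\to1$.

Part (a) below shows that, for the Fisher distance, no other formula in $\hat C_1,\hat C_2$ avoids this kind of failure.

**Theorem 3.**

*(a) (Sample covariances do not suffice.) Let $n_1=n_2=n$ and $p/n\to c\in(0,1)$. For suitable constants in Assumptions 1–3, no sequence of functions of $(\hat C_1,\hat C_2)$ estimates $D_{\rm F}$ consistently, uniformly over the centered laws satisfying these assumptions.*

*(b) (The threshold in Theorem 2 is sharp.) Fix $b\in(0,1]$. Let $P_2$ be $b$-thinned Gaussian, and suppose $\limsup n_2/\rho_2<1$. No estimator of $D_{\rm F}$ is uniformly consistent over $\{C_2:D_{\rm F}\le1\}$, even if $P_1=\mathcal N(0,I)$ is known.*

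*(c) (Efficiency.) Suppose Assumptions 1–3 hold and $\sigma\ge p^{-1+\delta}$ for a fixed $\delta>0$. There are laws $P_a^\theta$, $\theta\in\mathbb R$, whose densities relative to $P_a$ tend uniformly to one for each $\theta$, with the following property. Let $D_f^\theta$ be their distance, and let the loss $\varrho\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $T$ satisfies*
$$\sup_{\text{finite }I\subset\mathbb R}\ \liminf_{p\to\infty}\ \max_{\theta\in I}\ \mathbb E_\theta\,\varrho\Big(\frac{T-D_f^\theta}\sigma\Big)\ge\mathbb E\varrho(\mathcal N(0,1)),$$
*and $T=\hat D_f$ attains equality.*

The laws in (c) satisfy Assumptions 1–3 with slightly larger constants. They are symmetric, hence centered, when the $P_a$ are symmetric. For $b$-thinned data with $b<1$, $C_2=2C_1$ and $f=\log^2$, the value of $\sigma$ is of order $p^{-1/2}$. So the exponent $1/2$ in Theorem 2 cannot be improved in general.

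*Proof.* (a) Fix $b\in(c,1)$ and $P_1=\mathcal N(0,I)$. Let $G$ be a $p\times n$ standard Gaussian matrix, and let $\Xi$ be an independent diagonal matrix of i.i.d. Bernoulli$(b)$ variables. Put
$$W=GG^{\mathsf T},\qquad B=W^{-1/2}G\Xi G^{\mathsf T}W^{-1/2}.$$
This is the classical matrix beta construction. The matrix $W^{-1/2}G$ is uniformly distributed among matrices with orthonormal rows and is independent of $W$. So $B$ is independent of $W$, and its law is orthogonally invariant. Consider two scenarios.

1. $P_2$ is $b$-thinned with $C_2=I$. Then $bn\hat C_2$ has the law of $W^{1/2}BW^{1/2}$.
2. $B$ is drawn first, and $P_2=\mathcal N(0,B/b)$. Then $bn\hat C_2$ has the law of $B^{1/2}WB^{1/2}$.

These two matrices have the same eigenvalues, and both have orthogonally invariant laws. Hence $(\hat C_1,\hat C_2)$ has exactly the same law in both scenarios.

Assumptions 1 and 2 hold for large $p$, with any $\gamma\in(c/b,1)$. Also $B\le I$, and $\lambda_{\min}(B)\ge\lambda_{\min}(G\Xi G^{\mathsf T})/\|W\|$. By the limits of extreme Wishart eigenvalues, this ratio tends to $(\sqrt b-\sqrt c)^2/(1+\sqrt c)^2$. So Assumption 3 holds with a fixed $\Lambda$, with probability tending to one.

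In the first scenario $D_{\rm F}=0$, while $\frac1p\operatorname{tr}\hat C_2\to1$ and $\frac1p\operatorname{tr}\hat C_2^2\to1+c/b$. In the second, these two statistics equal $\frac1p\operatorname{tr}C_2$ and $\frac1p\operatorname{tr}C_2^2+c(\frac1p\operatorname{tr}C_2)^2$, up to $o_{\mathbb P}(1)$. Equality of the laws forces $\frac1p\operatorname{tr}(C_2-I)^2\to c(1-b)/b$. Since $|\log\lambda|\ge b|\lambda-1|$ on $(0,1/b]$, the second scenario has
$$D_{\rm F}^2\ge cb(1-b)-o_{\mathbb P}(1).$$
No function of $(\hat C_1,\hat C_2)$ is consistent in both.

(b) We use the second moment method for a hidden spike, as is standard in sphericity testing (see [17]). Compare $C_2=I$ with $C_2=I-tuu^{\mathsf T}$, where $t=1-e^{-\sqrt p}$ and $u$ is uniform on the sphere. The distances are $0$ and $1$.

The Bernoulli variables have the same law in both cases. For some $c'<1$, the number $k$ of nonzero observations is at most $c'p$ with probability tending to one. Condition on such a pattern, and let $u'$ be an independent copy of $u$. Under $C_2=I$, the likelihood ratio of the mixture has second moment
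$$\mathbb E\big(1-t^2(u^{\mathsf T}u')^2\big)^{-k/2}\le\frac{\mathrm B(\frac12,\frac{p-1-k}2)}{\mathrm B(\frac12,\frac{p-1}2)}\le(1-c')^{-1/2}+o(1).$$
Here we used $t\le1$ and $(u^{\mathsf T}u')^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. By Cauchy–Schwarz, an estimator that tends to $0$ under $C_2=I$ also tends to $0$ under the mixture, where $D_{\rm F}=1$.

(c) Let $\chi_a$ be $\psi_a1_{\{|\psi_a|\le p^{\delta/2}\}}$ minus its mean. Its $L^2$ distance to $\psi_a-\mathbb E\psi_a$ is smaller than every power of $1/p$. For fixed $\theta$ and large $p$, define
$$dP_a^\theta=\Big(1+\frac{\theta\chi_a}{n_a\sigma}\Big)dP_a.$$
The density is $1+O(p^{-\delta/2})$. By Taylor expansion and the limits in Section 3.5, the log-likelihood ratio of the two samples is
$$\theta\,\mathcal L_f/\sigma-\theta^2/2+o_{\mathbb P}(1).$$
The family is thus locally asymptotically normal with unit information.

By Cauchy–Schwarz, the whitened change in $C_a$ has operator norm at most $|\theta|M_4^2\|\chi_a\|_2/(n_a\sigma)=O(p^{-1/2})$. Expanding the log-determinant in (12) on $\mathcal E_{r_0}$ gives
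$$D_f^\theta-D_f=\sum_a\frac{\theta\,\mathbb E[\chi_a\psi_a]}{n_a\sigma}+O(1/p)=\theta\sigma+o(\sigma).$$
The lower bound is now the Hájek–Le Cam local asymptotic minimax theorem for the parameter $\theta$ [18, Theorem 3.11.5]. By Theorem 1 and Le Cam's third lemma, $(\hat D_f-D_f^\theta)/\sigma\Rightarrow\mathcal N(0,1)$ under each $\theta$. This gives equality. □

## 6. CONCLUDING REMARKS

Covariance distances can be estimated in proportional dimension without independent entries or concentrated quadratic forms. The sample covariance matrices do not contain enough information for this. The program (1) recovers what is missing from the linear dependencies among the observations.

The results have limits. We assume moments of every order, while [1] needs four in the independent-entry model. The confidence intervals do not cover $\sigma$ of order $1/p$, where the remainder can contribute to the limit law. The threshold is proved sharp for the worst law and an unrestricted spectrum; we do not claim that it is necessary for each law, or under Assumption 3. Finally, each value of $\hat\ell$ requires a determinant maximization in $n_1+n_2$ variables, and we have not studied numerical performance at small $p$.
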